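# The Cost of Exact Updating for Rational Eligibility-trace Rules: A Gap Theorem and a Trichotomy for Two Registers

Claude

*Autonomous unpublished manuscript*

**Keywords:** eligibility traces, computational complexity, lazy updating, lower bounds, algebraic entropy, action selection

## Summary

A learning rule with eligibility traces changes all $n$ states at every step, although only one of them is looked at. Katayama and Kobayashi showed that for TD(λ) the changes can be postponed without error, at a cost of $O(\log n)$ per step. We determine the rules for which this is possible. We work in exact real arithmetic, with rules that apply one rational map to the $k$ registers of each state. The map depends on a common signal such as the TD error. We assume that some signal makes it affine and invertible, and that the registers may be given arbitrary contents.

If the compositions of the map have bounded degree, the Katayama–Kobayashi tree implements the rule in $O(\log n)$ time. Otherwise every implementation needs $\Omega(\sqrt n)$ amortized time, and $\Omega(n)$ if the degrees grow exponentially. No complexity hypothesis is used. For $k=2$, a value and a trace, we implement every remaining rule in $O(\sqrt n\log^3 n)$ amortized time. Such rules therefore fall into exactly three classes.

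We also settle the action-selection question left open in the same paper. In tabular Sarsa(λ), greedy selection takes logarithmic amortized time, and exact Boltzmann selection at a fixed temperature takes polylogarithmic expected amortized time. Computing the Boltzmann normalizing sum exactly takes time linear in the number of actions.

## 1. Introduction

### 1·1 Background

Eligibility traces [Sutton 88] pass one TD error back to every state visited earlier. The price is a sweep through the table at each step. [Katayama 99] and [Wiering 98] avoid the sweep, without approximation, by postponing the update of a state until it is needed.

Both methods use the particular form of the update, $V\leftarrow V+\theta e$, where $e$ is the trace and $\theta$ is the step size times the TD error. Small changes to this form are natural. One may let the effect of a large trace saturate, or move each value toward a target in proportion to its trace, or damp the update near the ends of an interval. Can the sweep still be avoided? When postponing fails, can some other idea succeed?

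We answer these questions for rational rules that have a *rest signal*, that is, a signal under which the registers undergo an invertible affine map. In TD(λ) with $\lambda>0$, a zero TD error is such a signal. Let $d(m)$ be the degree of the map obtained by composing $m$ updates. In exact arithmetic, with arbitrary register contents allowed, the amortized time per step is as follows.

| Growth of $d(m)$ | Any number of registers | Two registers |
|---|---|---|
| bounded | $O(\log n)$ | $O(\log n)$ |
| unbounded, subexponential | $\Omega(\sqrt n)$ | $\Omega(\sqrt n)$ and $O(\sqrt n\log^3n)$ |
| exponential | $\Theta(n)$ | $\Theta(n)$ |

In particular, the tree of [Katayama 99] is universal for this class. If any algorithm implements a rule in $o(\sqrt n)$ time, then that tree implements it in $O(\log n)$ time.

[Katayama 99, Sec. 4·1] also reports that no logarithmic-time action selection had been found for Sarsa(λ) with accumulating or plain replacing traces. We give one for the greedy selector, and a polylogarithmic one for the Boltzmann selector at a fixed temperature.

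### 1·2 Outline

**Chapter 2** defines the problem and reviews earlier methods. **Chapter 3** presents the algorithms and the ideas behind the lower bounds. **Chapter 4** treats action selection. **Chapter 5** discusses the limits of the results. The theorems are stated in **Chapter A** and proved in **Chapter B**.

## 2. The Complexities of Trace Rules

### 2·1 The definition of a trace rule

**[1] Rules**

A *trace rule* with $k$ registers is given by real polynomials $p_0,\dots,p_k$ in $x\in\mathbb R^k$ and $\theta\in\mathbb R^q$:

$$f_\theta(x)=\left(\frac{p_1(x,\theta)}{p_0(x,\theta)},\dots,\frac{p_k(x,\theta)}{p_0(x,\theta)}\right).\tag{1}$$

We require a *rest signal* $\theta^\circ$, for which $p_0(\cdot,\theta^\circ)\not\equiv0$ and $L=f_{\theta^\circ}$ is affine and invertible. A parameter such as λ may be either a coefficient of the rule or a component of the signal.

Each of $n$ states $y$ has a *content* $x(y)\in\mathbb R^k$, whose initial value is an input. At step $t$ a signal $\theta_t$ and a state $y_t$ arrive, and the following happens.

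1. $x(y)\leftarrow f_{\theta_t}(x(y))$ for every $y$.
2. $x(y_t)$ is output.
3. A new content for $y_t$ is received.

The third item covers accumulating traces, replacing traces [Singh 96], and any other treatment of the visited state. An input is *legal* if $p_0$ never vanishes in the first item. An *implementation* is an online program that gives the exact outputs on every legal input.

**[2] Machines**

The *arithmetic machine* is a real random-access machine with $+,-,\times,\div$, comparisons, and finitely many real constants. An *analytic machine* has in addition finitely many real-analytic operations with open domains, such as $\exp$ and $\ln$.

Upper bounds count every instruction after initialization. Lower bounds count only real operations and outputs. They allow free preprocessing, branching, rounding to integers, integer computation, memory access, and random bits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on the rule and the instruction set.

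**[3] Degrees**

For $\boldsymbol\theta=(\theta_1,\dots,\theta_m)$ write

$$F_m(x,\boldsymbol\theta)=f_{\theta_m}\circ\dots\circ f_{\theta_1}(x)=(P_1/P_0,\dots,P_k/P_0),\tag{2}$$

where the polynomials $P_i(x,\boldsymbol\theta)$ have no common factor. Let $d(m)$ be their largest total degree in $x$. Since $d(m+m')\le d(m)d(m')$, the limit

$$h=\lim_{m\to\infty}\frac{\log_2 d(m)}m=\inf_{m\ge1}\frac{\log_2 d(m)}m\tag{3}$$

exists. It is the algebraic entropy of [Bellon 99].

### 2·2 Conventional approaches

**[1] Truncation and postponement**

[Cichosz 95] truncates the return and so computes an approximation. [Wiering 98] postpones the updates of Q(λ), at a cost per step proportional to the number of actions. [Katayama 99] keeps postponed updates in a binary tree.

Similar closed forms are used in sparse gradient descent. [Lipton 15] derives them for several regularizers and notes that they do not directly cover adaptive step sizes. These works treat one rule at a time and give no lower bounds.

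**[2] Dynamic algebraic problems**

[Reif 97] gives an algorithm for dynamic convolution that takes about $\sqrt n$ time per operation. [Frandsen 01] proves an $\Omega(\sqrt n)$ bound for that problem, and bounds for several others, by an incompressibility argument. This is the closest precedent for our square-root bounds. Those bounds concern individual functions, whereas ours must cover every rule of unbounded degree.

Our linear lower bound uses the degree method of [Strassen 73]. The two-register case uses the structure theory of birational maps of the plane [Diller 01], [Cantat 11], [Urech 21].

## 3. Novel Approach: classifying rules by the degree of postponed updates

This chapter describes the algorithms and explains the lower bounds informally. Full proofs are in **Chapter B**.

### 3·1 Data structure for bounded degree

As in [Katayama 99], the states are the leaves of a balanced binary tree. Each leaf stores the content last written to it. Each node $N$ stores a rational map $M(N)$, initially the identity.

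```
M(root) ← f_θt ;  N ← root
while N is not a leaf:
    for each child N' of N:
        M(N') ← M(N) ∘ M(N'), reduced to lowest terms
    M(N) ← identity ;  N ← the child leading to y_t
output M(N) applied to the stored content
store the new content ;  M(N) ← identity
```
**Fig. 1** One step for a rule of bounded degree.

If $d$ is bounded, every stored map has $O(1)$ coefficients, so a step takes $O(\log n)$ time. For TD(λ), the coefficients are the recency gap and the put-off update of [Katayama 99].

### 3·2 Why other methods cannot be fast

Let $g(m)$ be the number of real parameters needed to describe a composition of $m$ updates. High degree alone does not make $g(m)$ large, since a map of high degree may have a short description. The rest signal removes this possibility. We show that if $g$ fails to increase even once, then $d$ is bounded. Hence unbounded degree forces $g(m)\ge m$.

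Now consider about $\sqrt n$ consecutive steps. An implementation that spends much less than $n$ time on them cannot have used information about most states. When one of those states is visited, the implementation must read enough numbers to determine the whole composed map. This requires about $\sqrt n$ numbers.

If $h>0$, we instead visit the states cyclically. In each cycle, $n$ maps of degree at least $2^{hn}$ are applied to $n$ independent contents. By Bézout's theorem this requires $\Omega(n^2)$ arithmetic operations.

### 3·3 Square-root-time implementation algorithm

Let $k=2$ and $h=0$, with $d$ unbounded. We show that there is a birational change of coordinates $x=\psi(u,w)$, possibly complex, after which every nondegenerate update has the form

$$(u,w)\mapsto\left(a(u),\ \frac{A(u)w+B(u)}{C(u)w+E(u)}\right).\tag{4}$$

Here $a$ is a Möbius map and $A,B,C,E$ are polynomials. Thus $m$ postponed updates are described by $O(1)$ polynomials of degree $O(m)$ in *one* variable. Such polynomials can be evaluated at many points at once.

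The coordinates $(u,w)$ miss finitely many curves and points. We give these their own parametrizations, obtaining finitely many *charts* $\psi_0=\psi,\psi_1,\dots$ that cover all contents. The algorithm works in epochs of $m=\lceil\sqrt n\rceil$ steps.

```
[Start of an epoch]
    Ψ_i ← ψ_i for every chart i
[Each step]
    record θ_t
    Ψ_i ← f_θt ∘ Ψ_i, reduced to lowest terms
        (drop chart i for this epoch if Ψ_i is undefined
         or exceeds the degree bounds of Lemma 6)
    obtain x(y_t) by replaying the signals it missed in this epoch
    output it, and store the new content with the current time
[End of an epoch]
    update the states visited in this epoch by replay
    update all others by multipoint evaluation of the Ψ_i
```
**Fig. 2** The algorithm for two registers and zero entropy.

### 3·4 The complexities of some rules

In each rule below the trace obeys $e\leftarrow\lambda e$ with fixed $0<\lambda<1$, and $\theta=0$ gives a rest signal. In the fourth rule the target $R$ is part of the signal. The symbol $\tilde\Theta$ ignores logarithmic factors.

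| Rule | New value | $d(m)$ | Time per step |
|---|---|---|---|
| TD(λ) | $V+\theta e$ | $1$ | $O(\log n)$ |
| squared trace | $V+\theta e^2$ | $2$ | $O(\log n)$ |
| saturating trace | $V+\theta e/(1+e)$ | $m+1$ | $\tilde\Theta(\sqrt n)$ |
| move toward a target | $V+\theta e(R-V)$ | $m+1$ | $\tilde\Theta(\sqrt n)$ |
| soft bounds | $V+\theta eV(1-V)$ | $2^{m+1}-1$ | $\Theta(n)$ |

For these rules the lower bounds hold even if only $V$ is output, because Fig. 1 can supply $e$ separately.

## 4. Application to Sarsa(λ)

Let $Y$ and $A$ be the sets of states and actions. A step of Sarsa(λ) applies

$$Q(y,a)\leftarrow Q(y,a)+\theta_te(y,a),\qquad e(y,a)\leftarrow\lambda_te(y,a)\tag{5}$$

to all pairs. It then selects an action $a_t$ in the given state $y_t$ and overwrites the entry of $(y_t,a_t)$. The difficulty is that (5) can reorder all the actions of a state.

### 4·1 Greedy selection in logarithmic time

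For each state we keep two numbers $\sigma,\kappa$, and for each of its actions two numbers $b_a,z_a$, such that

$$Q(y,a)=b_a+\sigma z_a,\qquad e(y,a)=\kappa z_a.\tag{6}$$

Then (5) becomes $(\sigma,\kappa)\leftarrow(\sigma+\theta_t\kappa,\lambda_t\kappa)$, which Fig. 1 handles. Each action is now a line in the variable σ, and a write changes one line. Greedy selection is an extreme-point query on the points $(z_a,b_a)$, which a dynamic convex hull answers [Brodal 02].

### 4·2 Boltzmann selection in polylogarithmic time

For the traces of [Singh 96], [Katayama 99] selects actions from a tree of exact partial sums. That method cannot be extended to (5). We prove that computing $\sum_aG(Q(y_t,a))$ exactly takes $\Omega(|A|)$ time for every real-analytic $G$ on $\mathbb R$ that is not a polynomial.

Exact *sampling* is nevertheless fast. We sort the lines by slope in a balanced tree. At any node, the ratio of the weights of the two subtrees is then monotone in σ. The logarithm of their sum can therefore be approximated by following one child, except on an interval where a short table suffices. We propose an action from these approximations and remove the error by rejection. The construction is a smooth analogue of the hull tree of [Overmars 81].

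## 5. Discussion and Conclusion

### 5·1 Discussion

The results concern exact arithmetic. They do not exclude fast approximations, and we make no claim about numerical stability.

The lower bounds of Theorem 1 concern implementations that accept arbitrary contents. The hard inputs can be drawn from any prescribed intervals, so restricting to small signals or to traces in $(0,1)$ does not help. A learner whose traces are confined to a countable set, such as the powers of a fixed λ, is not covered by that theorem.

The rest signal cannot simply be omitted. The map $(V,e)\mapsto(eV,e)$ has unbounded degree, but repeated squaring computes its $m$-th iterate in $O(\log m)$ operations.

One case remains incomplete. For $k\ge3$, unbounded degree, and zero entropy, we know only that the time lies between $\Omega(\sqrt n)$ and $O(n)$.

### 5·2 Conclusion

Among rational rules with a rest signal, bounded degree is necessary and sufficient for exact updating in $o(\sqrt n)$ time. With two registers, the optimal exponent of $n$ is $0$, $1/2$, or $1$, and the degree sequence tells which. In tabular Sarsa(λ), traces do not prevent fast greedy or fixed-temperature Boltzmann selection.

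# Appendix

## A. Statement of the results

### A·1 Theorems

We say that an implementation *needs* $\Omega(B)$ amortized time if, for some distribution on legal inputs, its first $t$ steps have expected cost $\Omega(tB)$ for every $t\ge2n$.

**[Theorem 1]** Let $f$ be a rational rule with a rest signal, and consider the problem of Sec. 2·1.

1. If $d$ is bounded, there is an implementation with $O(\log n)$ worst-case time per step.
2. If $d$ is unbounded, every implementation needs $\Omega(\sqrt n)$ amortized time, even on an analytic machine.
3. If $h>0$, every implementation on the arithmetic machine needs $\Omega(n)$ amortized time.
4. If $k=2$ and $h=0$, there is an implementation with $O(\sqrt n\log^3n)$ amortized time per step.

The implementations in (1) and (4) are deterministic, run on the arithmetic machine, and use $O(n)$ space.

**[Theorem 2]** Consider Sarsa(λ) as in Chapter 4.

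1. A step with greedy selection, ties broken arbitrarily, can be done in $O(\log|Y|+\log|A|)$ amortized time.
2. A step with exact Boltzmann selection at a fixed temperature can be done in $O(\log|Y|+\log^5|A|)$ expected amortized time, using $\exp$, $\ln$, and random bits.
3. Let $G:\mathbb R\to\mathbb R$ be real-analytic and not a polynomial. Suppose that the initial values, the signals $\theta_t$, and the actions are inputs, and that $\sum_aG(Q(y_t,a))$ must be output exactly. Then on some input every step $t>|A|$ costs $\Omega(|A|)$ on an analytic machine. This holds with one state, any fixed $0<\lambda<1$, and accumulating or plain replacing traces that start at zero.

The proof has the following parts.

1. Lemmas 1 and 2 concern the dimension of the family of compositions.
2. Lemmas 3, 4, and 5 give the lower bounds.
3. Lemma 6 gives the structure of two-register rules.
4. Lemma 7 gives the Boltzmann sampler.

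### A·2 Notation

We regard (1) and (2) also as complex maps. Let $K$ be the field generated by the coefficients of the rule, and take the $P_i$ over $K$.

Let $T\subset\mathbb C^q$ be the set of θ for which $p_0(\cdot,\theta)\not\equiv0$ and $f_\theta$ is dominant, meaning that its Jacobian determinant is not identically zero. The set $T$ is Zariski open and contains $\theta^\circ$.

For $\boldsymbol\theta\in T^m$, let $c_m(\boldsymbol\theta)$ be the coefficient vector of $(P_0,\dots,P_k)(\cdot,\boldsymbol\theta)$, taken as a point of projective space. It is nonzero by Lemma 1(1). Let $W_m$ be the closure of $c_m(T^m)$. This is an irreducible projective variety, and we put

$$g(m)=\dim W_m,\qquad g(0)=0.$$

Images of algebraic maps are constructible, so their Zariski and Euclidean closures agree.

On a nonempty Zariski open set $T_m\subset T^m$, the specialized polynomials have no common factor and have largest degree $d(m)$. This set contains every point whose coordinates are algebraically independent over $K$. On $T_m$, the map $F_m(\cdot,\boldsymbol\theta)$ determines $c_m(\boldsymbol\theta)$.

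## B. Lemmas and their proofs

**[Lemma 1]**

1. If the step-by-step evaluation of $F_m$ at $(x,\boldsymbol\theta)$ never divides by zero, then $P_0(x,\boldsymbol\theta)\ne0$. Hence $f_{\theta_m}\circ\dots\circ f_{\theta_1}$ has degree at most $d(m)$ and is regular at $x$.
2. Let $v$ be an analytic map on a nonempty real or complex open set of parameters in $T^m$. Suppose that $v(\boldsymbol\theta)=v(\boldsymbol\theta')$ implies $F_m(\cdot,\boldsymbol\theta)=F_m(\cdot,\boldsymbol\theta')$. Then $Dv$ has rank at least $g(m)$ somewhere.

≪Proof≫ (1) The evaluation expresses the coordinates of $F_m$ as $N_i/N_0$ with $N_0(x,\boldsymbol\theta)\neq0$. Since $P_iN_0=N_iP_0$ and the $P_i$ have no common factor, $P_0$ divides $N_0$.

(2) Shrink the open set so that it lies in $T_m$, the map $v$ has constant rank, and $c_m$ has rank $g(m)$. This is possible in the real case too, because real open sets are Zariski dense and $c_m$ has real coefficients. Now $c_m$ is constant on the level sets of $v$, so $\ker Dv\subset\ker Dc_m$. □

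The next proof adapts a classical argument on algebraic groups, in which the dimensions of iterated products stabilize; compare [Ramanujam 64]. Here the maps need not be invertible.

**[Lemma 2]** If $d$ is unbounded, then $g(m)\ge m$ for all $m$.

≪Proof≫ It suffices to show that $d$ is bounded if $g(m+1)\le g(m)$ for some $m\ge0$.

Let $\mathcal R_j$ be the set of rational maps from $\mathbb C^k$ to $\mathbb P^k$ represented by points of $W_j$. Two nonzero tuples $P,P'$ represent the same map exactly when

$$P_aP'_b=P_bP'_a\quad\text{for all }a,b.\tag{B.1}$$

These equations are preserved under limits.

(a) We show $\mathcal R_{m+1}\subset L\circ\mathcal R_m$. The point $c_{m+1}(\boldsymbol\theta,\theta^\circ)$ represents $L\circ F_m(\cdot,\boldsymbol\theta)$, so it determines $F_m(\cdot,\boldsymbol\theta)$. By Lemma 1(2), such points form a set of dimension at least $g(m)\ge g(m+1)$. They are therefore dense in $W_{m+1}$.

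Given $P\in W_{m+1}$, write $P=\lim_i c_{m+1}(\boldsymbol\theta^i,\theta^\circ)$. By compactness, pass to a subsequence on which $c_m(\boldsymbol\theta^i)\to P'\in W_m$. The map $L$ acts on tuples by an invertible linear map. By (B.1), $P$ and $LP'$ represent the same map.

(b) We show $\mathcal R_m\circ f_\eta\subset\mathcal R_{m+1}$ for $\eta\in T$. Given $P'=\lim_i c_m(\boldsymbol\theta^i)$, pass to a subsequence on which $c_{m+1}(\eta,\boldsymbol\theta^i)\to P\in W_{m+1}$. The tuple $P'\circ f_\eta$ is nonzero because $f_\eta$ is dominant. By (B.1), it represents the same map as $P$.

From (a) and (b), $\mathcal R_m\circ f_\eta\subset L\circ\mathcal R_m$. By induction, $F_j(\cdot,\boldsymbol\theta)\in L^{j-m}\circ\mathcal R_m$ for all $j\ge m$ and $\boldsymbol\theta\in T^j$. Since $L$ is affine, $d(j)\le d(m)$. □

For the lower bounds, fix an implementation. Let $r\ge2$ bound the number of operands of an operation. List all real inputs in order as a sequence ω. In any execution, freeze the branches taken and the integers computed. Each real number in memory is then the value at ω of an expression in the inputs, and we identify the number with that expression.

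**[Lemma 3]** Draw the coordinates of ω independently from distributions with densities. Almost surely the following hold, for all visit sequences and all random bits.

1. The coordinates are algebraically independent over $K$, and the input is legal. Every composition of updates applied to an input content is locally invertible at that content.
2. Each output expression equals the correct output on a neighborhood of ω.
3. The Jacobian of any finite list of expressions, with respect to any set of inputs, has constant rank near ω.

We call such an ω *generic*.

≪Proof≫ Consider the functions built from the inputs, the integers, the constants of the program, and the elements of $K$, using the machine operations and partial differentiation. There are countably many. Each is analytic on an open set in finitely many variables. On each component of that set, it either vanishes identically or has a zero set of measure zero. So almost surely every such function that vanishes at ω vanishes near ω.

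Applying this to polynomials over $K$ gives algebraic independence. The functions $p_0(F_j,\theta_{j+1})$ and $\det D_xF_j$ are nonzero rational functions over $K$, as one sees by substituting rest signals. This proves (1). For (2), apply the statement to the difference between the output expression and the correct output. For (3), apply it to minors. □

**[Lemma 4]** Let $d$ be unbounded, $n\ge64$, and $m=\lfloor\sqrt n\rfloor$. Fix a generic ω, and draw the visited states independently and uniformly. Then any $2m$ consecutive steps have expected cost $\Omega(n)$.

≪Proof≫ Call these steps the *phase* and number them $1,\dots,2m$. Let $\xi=(\xi_y)_y\in\mathbb R^{nk}$ list the last content supplied for each state before the phase. We vary ξ and the signals $\boldsymbol\theta$ of the phase, and freeze all other inputs. Call a number *old* if it was in memory before the phase. Old numbers are functions of ξ alone.

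(a) *Few states are touched.* Fix $j$ with $m<j\le2m$. Let $C_{j-1}$ be the cost of steps $1,\dots,j-1$, and let $u(\xi)$ list the old operands used in them. This list has length at most $rC_{j-1}$.

Call $y$ *touched* if it was visited in those steps, or if the row space of $Du$ at ω contains a nonzero vector supported on the coordinates $\xi_y$. Vectors with disjoint supports are independent, so at most $2m+rC_{j-1}$ states are touched. The set of touched states is determined before the state of step $j$ is drawn.

(b) *An untouched state is expensive.* Suppose step $j$ visits an untouched state $y$ and costs $c$. By duality, $\ker Du$ projects onto the coordinates $\xi_y$. By Lemma 3(3), the level set of $u$ through ω is locally a manifold with tangent space $\ker Du$. Hence there is an analytic map $x\mapsto\xi(x)$ into this level set, passing through ω, with $\xi(x)_y=x$ for all $x$ in an open set.

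Consider the operands of step $j$ that are neither constants nor computed in that step. Some are old; list them as $b(\xi)$. The others are inputs of the phase or results of steps $1,\dots,j-1$. They form a list $v(u(\xi),\boldsymbol\theta)$ of length at most $rc$. Along $\xi(x)$ the list $u$ is constant, so we may write this list as $v(\boldsymbol\theta)$.

The content of $y$ at the start of the phase is $\beta(\xi_y)$, where β is locally invertible by Lemma 3(1). By Lemma 3(2), the operations of step $j$ define a function $H$ with

$$F_j(\beta(x),\boldsymbol\theta)=H\big(v(\boldsymbol\theta),\,b(\xi(x))\big)\tag{B.2}$$

on a product of open sets. So $v(\boldsymbol\theta)$ determines $F_j(\cdot,\boldsymbol\theta)$ on an open set, and hence as a rational map. Lemmas 1(2) and 2 give $rc\ge g(j)>m$.

(c) *Averaging.* Let $C$ be the cost of the phase. If $\Pr[C\ge n/(4r)]\ge1/2$, then $E[C]\ge n/(8r)$.

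Otherwise, for each $j$ we have $C_{j-1}<n/(4r)$ with probability at least $1/2$. In that event at most $n/2$ states are touched, since $2m\le n/4$. Each of the last $m$ steps therefore has expected cost at least $m/(4r)$, and $E[C]\ge m^2/(4r)$. □

**[Lemma 5]** On the arithmetic machine, with generic ω and cyclic visits, any $2n$ consecutive steps cost at least $n\log_2d(n)$.

≪Proof≫ Let $\xi_1,\dots,\xi_n$ be the contents supplied in the first $n$ of these steps. Freeze all other inputs. The last $n$ steps output $\Phi_1(\xi_1),\dots,\Phi_n(\xi_n)$, where each $\Phi_i$ is a composition of $n$ updates and has degree $d(n)$. By Lemma 3(2), the $C$ operations performed form a straight-line program that computes these rational maps identically. None of its divisors is identically zero.

Restrict each $\xi_i$ to a general complex line with parameter $s_i$. The polynomials representing $\Phi_i$ keep their degrees. They also remain without a common factor, since their common zero set has codimension at least two. A general linear combination of the coordinates of $\Phi_i$ is then a rational function $\phi_i(s_i)$ of degree $d(n)$.

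For general $w\in\mathbb C^n$, the equations $\phi_i(s_i)=w_i$ have $d(n)^n$ solutions. The program divides by zero at none of them. Indeed, the points where it does lie in a hypersurface, whose image under $(\phi_1,\dots,\phi_n)$ has dimension less than $n$.

Introduce one unknown for each operation, with the equation $z=z'\pm z''$, $z=z'z''$, or $zz''=z'$. Add the $n$ linear equations that prescribe $w$. The solutions with nonzero divisors are exactly those above, so they are isolated. Bézout's inequality gives $d(n)^n\le2^C$. □

The next lemma uses three published results about the group $\mathrm{Cr}$ of birational maps of the complex plane.

- **(F1)** $\mathrm{Cr}$ acts by isometries on an infinite-dimensional hyperbolic space, which has a point $o$ with $\cosh\operatorname{dist}(o,\gamma o)=\deg\gamma$. An element is loxodromic exactly when the degrees of its powers grow exponentially. See [Cantat 11] and [Urech 21, Secs. 2.3–2.4].
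- **(F2)** A semigroup of isometries of this space has bounded orbits, or contains a loxodromic element, or fixes a boundary point at which every element is neutral, that is, has derivative 1 [Das 17, Theorem 6.2.3]. This classification is also applied to $\mathrm{Cr}$ in [Dang 20].
- **(F3)** A subgroup of $\mathrm{Cr}$ without loxodromic elements has bounded degree, or is a torsion group, or is conjugate into the automorphism group of a projective surface, or is conjugate into the group of maps (4) [Urech 21, Theorem 1.3, Sec. 2.5 and Lemma 2.5].

**[Lemma 6]** Let $k=2$ and $h=0$, with $d$ unbounded. Then $\mathbb C^2$ is a finite union of sets $U_i$ with the following properties.

1. $U_i$ is the image, under an isomorphism $\psi_i$, of a Zariski open subset of the $(u,w)$-plane or the $u$-line, or of a point.
2. There is a constant $c$ such that, for every $m\ge1$ and every $\boldsymbol\theta$ whose $m$ updates can be evaluated at some point of $U_i$, the coordinates of $F_m(\cdot,\boldsymbol\theta)\circ\psi_i$ in lowest terms have degree at most $cm$ in $u$ and at most $c$ in $w$.

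≪Proof≫ (a) *The maps are birational.* Let $\theta\in T$, and let a general point have ν preimages under $f_\theta$. Bézout's theorem gives $\nu^m\le d(m)^2$ for all $m$. Since $h=0$, we get $\nu=1$, so $f_\theta\in\mathrm{Cr}$.

(b) *They generate no loxodromic element.* Let $S$ and Γ be the semigroup and the group generated by the $f_\theta$ with $\theta\in T$. By (F1), $S$ has unbounded orbits because $d$ is unbounded, and it has no loxodromic element because $h=0$. By (F2), its elements have a common neutral fixed point.

The isometries with a given neutral fixed point form a group, which therefore contains Γ. A loxodromic element has only an attracting and a repelling fixed point. Hence Γ contains none, and (F3) applies.

(c) *Only the last case of (F3) is possible.* The first case is excluded because $d$ is unbounded.

Suppose Γ is a torsion group. For each $N\ge1$, the equation $(L^{-1}f_\theta)^N=\mathrm{id}$ defines a closed subset of $T$. An irreducible complex variety is not a countable union of proper closed subsets, so one $N$ works for all θ. Since $d$ is unbounded, $f_\theta$ is not always $L$. Along some line through $\theta^\circ$ we thus have

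$$L^{-1}f_{\theta^\circ+\varepsilon\eta}(x)=x+\varepsilon^jv(x)+O(\varepsilon^{j+1}),\qquad j\ge1,\quad v\not\equiv0.$$

The $N$-th iterate is $x+N\varepsilon^jv(x)+O(\varepsilon^{j+1})$, which is not the identity. This is a contradiction.

Suppose Γ is conjugate into $\mathrm{Aut}(X)$ for a projective surface $X$. That group is a countable union of algebraic varieties of one finite dimension $\delta$. Points of $c_m(T_m)$ are determined by the maps they represent. So $c_m(T_m)$ is covered by countably many constructible sets of dimension at most δ. It contains a dense open subset of $W_m$, and hence $g(m)\le\delta$ for all $m$. This contradicts Lemma 2.

(d) *Degrees.* There is therefore a birational map ψ such that $J_\theta=\psi^{-1}f_\theta\psi$ has the form (4) for every $\theta\in T$. The degrees of the $J_\theta$ are bounded, so $A,B,C,E$ can be taken of bounded degree.

Composing maps (4) multiplies their $2\times2$ matrices after Möbius substitutions in $u$. Such a substitution does not increase the degree once denominators are cleared. Hence

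$$F_m(\cdot,\boldsymbol\theta)\circ\psi=\psi\circ J_{\theta_m}\circ\dots\circ J_{\theta_1}$$

has degree $O(m)$ in $u$ and $O(1)$ in $w$, for all $\boldsymbol\theta\in T^m$. It follows that $d(m)=O(m)$. The same bounds hold for the reduced form of $F_m(\psi(u,w),\boldsymbol\theta)$ as a function of $(u,w,\boldsymbol\theta)$, because a general specialization preserves its degrees.

(e) *Charts.* A birational map of $\mathbb P^2$ is an isomorphism onto its image outside its finitely many contracted curves, and these curves are rational. Apply this to $\psi^{-1}$, and also remove the curve, if any, that it maps birationally to the line at infinity. We obtain an open set $U_0\subset\mathbb C^2$, parametrized by $\psi_0=\psi$, whose complement is a finite union of rational curves. Parametrize each curve outside finitely many points, and make each remaining point a chart. This proves (1).

Finally, let $\boldsymbol\theta$ be as in (2); it need not lie in $T^m$. For $i=0$, the reduced denominators in (d) do not vanish at the given point, by the argument of Lemma 1(1). So the bounds of (d) specialize to $\boldsymbol\theta$. For a curve, Lemma 1(1) gives degree $O(d(m))=O(m)$. For a point there is nothing to prove. □

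**[Lemma 7]** A set of at most $N$ lines $\ell_i$ with distinct slopes can be maintained under insertions and deletions in $O(\log^5N)$ time each. Given any σ, an index can be drawn with probability exactly proportional to $\exp\ell_i(\sigma)$ in $O(\log^2N)$ expected time.

≪Proof≫ Keep the lines at the leaves of an AVL tree, ordered by slope. Let $H=O(\log N)$, $H\ge2$, bound its height. Put $\varepsilon=1/H$ and $J=\lceil H\ln H\rceil$, and define

$$\Lambda(a,b)=\ln(\exp a+\exp b),\qquad\chi(a,b)=\max\{a,\ b,\ \Lambda(a,b)-\varepsilon\}.$$

Then $|\chi-\Lambda|\le\varepsilon$, and $\chi(a,b)=\max\{a,b\}$ when $|a-b|\ge J\varepsilon$. The function χ is monotone and satisfies $\chi(a+c,b+c)=\chi(a,b)+c$. So any increment of χ lies between the increments of its two arguments.

(a) *The approximation.* To each node $v$ we attach a continuous piecewise linear function $\phi_v$ whose slopes lie in the range of the slopes below $v$. At a leaf it is the line itself.

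Let $\phi_-$ and $\phi_+$ belong to the children of $v$ with the smaller and the larger slopes. Then $\Delta=\phi_+-\phi_-$ is an increasing bijection of $\mathbb R$. Define knots $s_j$ by $\Delta(s_j)=j\varepsilon$ for $|j|\le J$. Let $\phi_v$ equal $\phi_-$ to the left of $s_{-J}$ and $\phi_+$ to the right of $s_J$. Between them, let it interpolate $\chi(\phi_-,\phi_+)$ linearly at the knots. The properties of χ give continuity and the slope condition. The node stores only the knots and the values there.

Let μ separate the slopes of the two children. Between consecutive knots, $\phi_+-\mu\sigma$ is nondecreasing and $\phi_--\mu\sigma$ is nonincreasing, and their difference changes by ε. So $\chi(\phi_-,\phi_+)-\mu\sigma$ oscillates by at most ε there, and interpolation adds an error of at most ε. Hence

$$|\phi_v-\Lambda(\phi_-,\phi_+)|\le2\varepsilon.\tag{B.3}$$

(b) *Updating.* Evaluating $\phi_v$ follows one downward path and ends with at most one binary search, which takes $O(H)$ time.

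We find a knot by parametric search [Megiddo 79]. Simulate the evaluation of $\phi_-$ and $\phi_+$ at the unknown $s_j$. Each of the $O(H)$ comparisons of $s_j$ with a stored number is decided by evaluating Δ at that number. This identifies the two linear pieces at $s_j$, and one linear equation then gives $s_j$. So a knot costs $O(H^2)$.

An insertion or deletion changes $O(H)$ nodes, which we rebuild from the bottom up. The total time is $O(JH^3)=O(\log^5N)$.

(c) *Sampling.* Descend from the root, choosing each child with probability proportional to the exponential of its function at σ. This takes $O(H^2)$ time. Let $\pi_i$ be the probability of the path taken to leaf $i$. Multiplying (B.3) along the path gives

$$\big|\ln\pi_i-\ell_i(\sigma)+\phi_{\rm root}(\sigma)\big|\le2.$$

Accept $i$ with probability $\exp(\ell_i(\sigma)-\phi_{\rm root}(\sigma)-2)/\pi_i$, and otherwise repeat. This probability lies between $\exp(-4)$ and 1. The accepted index has the required distribution, and the expected number of trials is $O(1)$. □

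### B·1 The proof for Theorem 1

≪Proof≫ (1) Let $\tau(N)$ be the last step at which a state below $N$ was visited, or 0 if there is none. We claim that between steps, for each nonroot node $N$, the map $M(N)$ in Fig. 1 is the composition of the updates at steps $\tau(N)+1,\dots,\tau(\text{parent of }N)$.

This holds initially. During step $t$, when the loop reaches $N$, its map covers steps $\tau(N)+1,\dots,t$. Composing it into the children extends their intervals to $t$. So the leaf gives the correct output, and resetting the maps on the path restores the claim.

Every state below $N$ passes through the updates covered by $M(N)$ without being overwritten. By legality and Lemma 1(1), each composition formed is defined, is regular at the relevant contents, and has degree at most $\max_md(m)$. Composing and reducing maps of bounded degree takes $O(1)$ operations and zero tests. A step therefore takes $O(\log n)$ time.

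(2) Divide time into phases and apply Lemma 4.

(3) By Lemma 5 and equation (3), each block of $2n$ steps costs at least $hn^2$.

(4) If $d$ is bounded, use part (1). Otherwise use Fig. 2 with the charts of Lemma 6. The charts are constants of the program, and complex numbers are stored as pairs of reals.

Let a state have content $x\in U_i$ at the start of an epoch, and suppose it is not visited in that epoch. By legality and Lemma 6, chart $i$ is not dropped. Moreover, $\Psi_i$ is regular at $\psi_i^{-1}(x)$, so its reduced denominators do not vanish there, and its value is the correct content. Replay handles the visited states correctly.

Products, greatest common divisors, and evaluation at $m$ points of univariate polynomials of degree $O(m)$ take $O(m\log^3m)$ operations [Gathen 13, Chapters 8, 10, 11]. The degrees in $w$ are bounded. Updating and reducing $\Psi_i$ therefore takes $O(1)$ univariate operations, using Euclid's algorithm in $\mathbb C(u)[w]$ and then removing common factors in $\mathbb C[u]$.

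Over one epoch these updates cost $O(m^2\log^3m)$, and the replays cost $O(m^2)$. At the end, each content is placed in a chart in $O(1)$ time, and $O(1)$ polynomials in $u$ are evaluated at at most $n$ points. This costs $O(n\log^3m)$. Dividing by $m$ gives the bound. □

### B·2 The proof for Theorem 2

≪Proof≫ Use the representation (6), with $(\sigma,\kappa)$ maintained by Fig. 1. When $\kappa\ne0$, a pair $(Q,e)$ is written by setting $z_a=e/\kappa$ and $b_a=Q-\sigma z_a$.

If a visit finds $\kappa=0$, first replace $(b_a,z_a)$ by $(b_a+\sigma z_a,0)$ for each action with $z_a\neq0$, and set $\kappa=1$. These actions are kept in a list. Each replacement is charged to the write, or the initialization, that made $z_a$ nonzero. So a step changes $O(1)$ lines in the amortized sense.

Within each state, group the actions that have equal $z_a$, and keep each group in a balanced tree.

(1) Represent each group by the point $(z_a,b_a)$ with the largest $b_a$. The structure of [Brodal 02] supports insertions and deletions in $O(\log|A|)$ amortized time, and finds an extreme point in a given direction in $O(\log|A|)$ time. The direction $(\sigma,1)$ gives a greedy action.

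(2) Rescale so that the temperature is 1. Represent a group of slope $z$ by the line $\ln\sum_a\exp b_a+\sigma z$. Draw a group by Lemma 7. Then draw an action within it from a tree of partial sums of the weights $\exp b_a$, which do not depend on σ.

(3) Let $N=|A|$ and supply the actions cyclically. After $N$ steps the traces $e_a$ are pairwise distinct, since a more recently taken action has a strictly larger trace. Take generic initial values and signals, including $G$ and λ among the generators in the proof of Lemma 3.

Consider a step $t>N$ of cost $c$, and freeze all earlier signals. The vector $Q$ before the step is then a translate of the initial vector. The step uses a list $u(Q)$ of at most $rc$ numbers already in memory. With $\theta=\theta_t$, we therefore have

$$\sum_aG(Q_a+\theta e_a)=H(u(Q),\theta)$$

on an open set, for some analytic $H$. Differentiate with respect to each $Q_a$. For fixed $Q$, the $N$ functions $\theta\mapsto G'(Q_a+\theta e_a)$ lie in the span of the at most $rc$ functions $\partial H/\partial u_i$.

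Their Wronskian is

$$\det\big[e_a^{\,j}\,G^{(j+1)}(Q_a+\theta e_a)\big]_{a\in A,\ 0\le j<N},$$

which is analytic on $\mathbb R^{N+1}$. When $\theta=0$ and every $Q_a$ equals $s$, it is a nonzero Vandermonde determinant times $\prod_{j=1}^{N}G^{(j)}(s)$. Since $G$ is not a polynomial, this product is nonzero for some $s$. The Wronskian is thus nonzero somewhere in every open set. At such a point the $N$ functions are linearly independent, so $rc\ge N$. □
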